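# Successive Tests of Linear Dependence for the Projection of a Point onto a Linear Manifold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equations of a linear system in $n$ unknowns are examined one at a time, and an equation which has been dropped is never taken back. Every deterministic rule of this kind which maintains a basis can be made to increase the condition number by a factor $2^{\Omega(n/\log n)}$. A randomized rule is given which needs at most one exchange and polynomial work per equation. For any system fixed in advance, it holds at every step an exact regularized volume sample of the equations seen so far, and hence a subsystem which is strongly rank revealing in expectation. Rounding errors alter its distribution only slightly, whatever the rank and conditioning, if the tolerance exceeds a polynomial multiple of the roundoff level. The rule is based on an explicit monotone coupling of determinantal distributions.

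## 1. INTRODUCTION

Given a real $n\times m$ matrix $A$ with columns $a_i$, an $m$-vector $b$, and a point $p$, consider the problems

$$\min_{A_i^Tx=b^{(i)}}\tfrac12\|x-p\|^2,\qquad i=1,\dots,m, \tag{1.1}$$

whose constraints are the first $i$ equations of $A^Tx=b$. No assumption is made on the rank of $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for singular values, and eps for the machine precision. Moreover $K(A)=\|A\|\,\|A^+\|$, $P(A)=I-AA^+$, and $A_S$ is the matrix of the columns with indices in $S$.

In [1] Arioli and Laratta analyze methods, derived from that of Huang [2], which solve the problems (1.1) one after the other. For full column rank they obtain errors proportional to $K(A)\,\mathrm{eps}$, and this case is now well understood [3]. The methods are also meant to recognize redundant and inconsistent equations as they arrive. In Section 6 of [1] these tests are found to be unreliable on ill-conditioned problems, and scaling and pivoting are proposed. The question studied here is whether the tests can be made reliable without giving up the successive character of the methods.

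A *successive test* is a rule which, knowing only $a_1,\dots,a_i$, chooses a set $S_i$ of retained equations with

$$S_0=\emptyset,\qquad S_i\subseteq S_{i-1}\cup\{i\}. \tag{1.2}$$

For a tolerance $\tau>0$, the retained columns should be independent at the level $\tau$. The other columns should be, at the same level, combinations of them with moderate coefficients. The rule may consult the dropped columns, but may not retain them again.

When the whole matrix is available, such a set is provided by the strong rank revealing factorization [4, 5] or by volume sampling [6, 7]. The methods known to us for columns which arrive in order give up part of the requirement. Tournament pivoting on a flat tree has exponential bounds [8]. Online sampling keeps more columns than the rank [9]. The method of [10] recalls columns from a reserve, and [11] maintains subspaces with few changes.

Our results are the following.

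(i) There is a randomized successive test, with at most one exchange per equation and polynomial cost, for which $S_i$ has *exactly* the regularized volume sampling distribution of $A_i$, for every $i$ (Theorem 3.2). The matrix and the order of its columns must be fixed independently of the random choices. Under this assumption (1.2) costs nothing in the usual bounds on expected values. A variant which keeps at most $k$ columns attains the optimal approximation factor $k+1$ in expectation at every step (Corollary 3.2).

(ii) In floating point arithmetic the distribution of the test is nearly unchanged if $\tau/\|A\|$ exceeds a polynomial multiple of eps (Theorem 5.1). This yields a consistency test. When $\tau$ lies well inside a gap of the singular values, it also extends the bounds of [1] to redundant systems (Theorems 5.2 and 5.3).

(iii) Exchanges and randomness are both necessary, even for columns of unit length (Section 6).

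The test is a determinantal form of reservoir sampling [12]. The difficulty is to decide which equation must leave when a new one enters. A suitable random choice is known to *exist*, by the negative dependence theory of Feder and Mihail [13], Lyons [14], and Borcea, Brändén, and Liggett [15]. However, that theory obtains it from a flow on an exponentially large graph, and Lyons [14] asked for an explicit coupling. In Theorem 3.1 we turn the induction of [13] into a polynomial algorithm. We do not know of an earlier one.

Section 2 collects properties of volume sampling, and Section 3 describes the algorithms. Rounding errors are treated in Sections 4 and 5, and lower bounds in Section 6.

## 2. RANDOM SUBSYSTEMS

The facts in this section are standard [4, 6, 7]; we include their short proofs. Let $W$ be an $n\times N$ matrix of rank $n$. *Volume sampling* is the distribution

$$\mu(B)=\frac{\det(W_B)^2}{\det(WW^T)},\qquad |B|=n. \tag{2.1}$$

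The Cauchy-Binet formula, applied to $[W,a]$ and to $W$, gives for every vector $a$

$$\sum_{|T|=n-1}\det[W_T,a]^2=\det(WW^T)\,\|W^+a\|^2. \tag{2.2}$$

Each $T$ lies in $N-n+1$ sets $B$. Hence, by Cramer's rule,

$$\mathbb E\,\|W_B^{-1}a\|^2\leqslant (N-n+1)\|W^+a\|^2. \tag{2.3}$$

As in [16], we introduce the tolerance by means of $n$ artificial columns:

$$W_i=[\tau I,\ A_i].$$

Let $\mu_i$ be the distribution (2.1) for $W_i$, and let $S$ be the set of nonartificial indices in $B$. Summing over the artificial indices, we find that the probability of $S$ is proportional to

$$v(S)=\tau^{-2|S|}\det(A_S^TA_S),\qquad S\subseteq\{1,\dots,i\}. \tag{2.4}$$

We call (2.4) *regularized volume sampling*. With $S'=\{1,\dots,i\}\setminus S$, define

$$X=A_S^+A_{S'},\qquad G=P(A_S)A_i,\qquad \gamma^2=1+\|X\|_F^2+\|A_S^+\|_F^2\|G\|_F^2,$$

and

$$k_i=\sum_j\frac{\sigma_j(A_i)^2}{\sigma_j(A_i)^2+\tau^2}\leqslant\operatorname{rank}(A_i).$$

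LEMMA 2.1. *If $S$ has the distribution (2.4), then*

$$\mathbb E\,\|A_S^+\|_F^2\leqslant\frac{i-k_i}{\tau^2},\qquad \mathbb E\,\|G\|_F^2\leqslant k_i\tau^2,\qquad \mathbb E\,\gamma^2\leqslant1+k_i(i-k_i), \tag{2.5}$$

*and for every $r$*

$$\Pr(|S|\ne r)\leqslant\sum_{j\leqslant r}\frac{\tau^2}{\sigma_j(A_i)^2}+\sum_{j>r}\frac{\sigma_j(A_i)^2}{\tau^2}. \tag{2.6}$$

*Moreover, for every nonempty $S$ with $v(S)>0$,*

$$\sigma_{|S|}(A_i)\leqslant\gamma\,\sigma_{|S|}(A_S). \tag{2.7}$$

*Proof.* We have $\sum_Sv(S)t^{|S|}=\prod_j(1+t\sigma_j^2/\tau^2)$. Thus $|S|$ is distributed as a sum of independent Bernoulli variables with means $\sigma_j^2/(\sigma_j^2+\tau^2)$. This gives (2.6) and $\mathbb E|S|=k_i$.

Let $j\in S$ and $l\in S'$. Denote by $u_j$ the row of $A_S^+$ with index $j$, and by $g_l$ the column of $G$ with index $l$. The distance of $a_j$ from the span of the other retained columns is $1/\|u_j\|$, so that

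$$\frac{v(S-j)}{v(S)}=\tau^2\|u_j\|^2,\quad \frac{v(S+l)}{v(S)}=\frac{\|g_l\|^2}{\tau^2},\quad \frac{v(S-j+l)}{v(S)}=X_{jl}^2+\|u_j\|^2\|g_l\|^2.$$

Multiply by $v(S)$ and sum over $S$ and the indices. A term $v(T)$ occurs at most $i-|T|$, $|T|$, and $|T|(i-|T|)$ times respectively. Formula (2.5) follows, the last part by concavity.

For (2.7) put $t=\|A_S^+\|\,\|G\|$ and write

$$[A_S,A_{S'}]=[A_S,\ G_{S'}/t]\begin{bmatrix}I&X\\0&tI\end{bmatrix},$$

omitting $G_{S'}/t$ and the second block row if $G=0$. The two blocks of the first factor have orthogonal ranges, so its singular value of index $|S|$ is that of $A_S$. The second factor has norm at most $\gamma$. ∎

## 3. THE ALGORITHMS

We first consider a combinatorial problem. Let $\mu$ and $\nu$ be distributions on the subsets of size $k$ and $k-1$, respectively, of a set of $N$ indices. Given $B$ with distribution $\mu$, we wish to remove one element so that the rest has distribution $\nu$.

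A *state* is a pair $s=(C,D)$ of disjoint sets of indices, and $F$ denotes the set of the remaining indices. A set *agrees* with $s$ if it contains $C$ and avoids $D$. Let $\mu(s)$ and $\nu(s)$ be the probabilities of agreement. The state is *admissible* if both are positive, and then $\mu_s$ and $\nu_s$ denote the conditional distributions. For $f\in F$, let $\pi_f$ and $\pi_f'$ be the probabilities that $f$ is present under $\mu_s$ and $\nu_s$. We assume that

$$d_f=\pi_f-\pi'_f\geqslant0\qquad\text{in every admissible state.} \tag{3.1}$$

Since the sizes of the sets are fixed,

$$\sum_{f\in F}d_f=1,\qquad \sum_{f\in F}(1-\pi_f)=N-k-|D|. \tag{3.2}$$

**Algorithm E** (choice of the leaving index). Given $B$, start from $C=D=\emptyset$.

1. If $|D|=N-k$, choose $f\in F$ with probability $d_f$, return $B-f$, and stop.
2. If $d_f=0$ for some $f\in F$, take the first such $f$. Otherwise put
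$$h_f=\frac{\pi_f'(1-\pi_f)}{d_f}, \tag{3.3}$$
and choose $f\in F$ at random, with weight $h_f$ if $f\in B$ and weight $h_f+1$ if $f\notin B$.
3. Move $f$ into $C$ if $f\in B$, and into $D$ otherwise. Go to 1.

THEOREM 3.1. *If (3.1) holds and $B$ has distribution $\mu$, then Algorithm E visits at most $N$ states, all admissible, and its output has distribution $\nu$.*

*Proof.* We show by induction on $|F|$ that, starting from an admissible $s$ with $B$ distributed as $\mu_s$, the output is distributed as $\nu_s$.

If $|D|=N-k$, then $B=C\cup F$. Hence $\nu_s$ is carried by the sets $B-f$, $f\in F$, and $\nu_s(B-f)=1-\pi'_f=d_f$, as required.

Otherwise let $s+f$ and $s-f$ be the states obtained by moving $f$ into $C$ and into $D$. Suppose first that all $d_f$ are positive. The sum of the weights is

$$H=N-k-|D|+\sum_{f\in F}h_f,$$

which does not depend on $B$. The probability of choosing $f$ therefore depends on $B$ only through whether $f\in B$. Consequently, given the next state $s'$, the set $B$ has distribution $\mu_{s'}$.

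Put $\lambda_f=(h_f+1-\pi_f)/H$. By (3.2) the $\lambda_f$ sum to one. By (3.3) the probabilities of passing to $s+f$ and $s-f$ are

$$\frac{h_f\pi_f}{H}=\lambda_f\pi'_f,\qquad \frac{(h_f+1)(1-\pi_f)}{H}=\lambda_f(1-\pi'_f). \tag{3.4}$$

The two sides of these identities show that only admissible states are reached. By induction the output has distribution

$$\sum_f\lambda_f\left[\pi'_f\,\nu_{s+f}+(1-\pi'_f)\,\nu_{s-f}\right]=\sum_f\lambda_f\,\nu_s=\nu_s.$$

If an index with $d_f=0$ is taken, the same argument applies with $\lambda_f=1$, since $\pi_f=\pi'_f$. Finally, $F$ loses one element at each step, and by (3.2) it is never empty. ∎

Let us now return to matrices. Let $\mu$ be given by (2.1), let $a\neq0$, and let $\nu(T)$ be proportional to $\det[W_T,a]^2$. For a state with $\mu(s)>0$ and $|C|<n$, let the columns of $U$ be an orthonormal basis of the null space of $W_C^T$. Put

$$W'=U^TW_F,\qquad a'=U^Ta,\qquad z=W'^+a',\qquad \rho(s)=\|z\|^2.$$

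The matrix $W'$ has full row rank, and $z$ is the projection of the origin onto the manifold $W'z=a'$. We write $\rho_0=\|W^+a\|^2$ for the initial value of $\rho$.

LEMMA 3.1. *In every admissible state $\nu(s)/\mu(s)=\rho(s)/\rho_0$, and*

$$\pi_f=(W'^+W')_{ff},\qquad d_f=z_f^2/\|z\|^2. \tag{3.5}$$

*In particular (3.1) holds.*

*Proof.* Let $M=W'W'^T$, and let $w$ be the column of $W'$ with index $f$. Apart from the common factor $\det(W_C^TW_C)$, the sums of $\det(W_B)^2$ and of $\det[W_T,a]^2$ over the sets which agree with $s$ are $\det M$ and $\rho(s)\det M$. This proves the first claim.

Over the sets which also avoid $f$, the two sums are $\det(M-ww^T)=(1-w^TM^{-1}w)\det M$ and

$$\det(M-ww^T+a'a'^T)-\det(M-ww^T)=\left[(1-w^TM^{-1}w)\rho(s)+z_f^2\right]\det M.$$

Division gives $1-\pi_f$ and $1-\pi'_f$, and hence (3.5). ∎

**Algorithm T** (successive test). Let $B_0$ be the set of the artificial indices. For $i=1,\dots,m$:

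1. With $W=W_{i-1}$ and $a=a_i$, compute $\ell_i=\rho_0/(1+\rho_0)$. This is the last diagonal element of $W_i^+W_i$.
2. With probability $1-\ell_i$ put $B_i=B_{i-1}$. Otherwise remove one index from $B_{i-1}$ by Algorithm E, and add $i$ to obtain $B_i$.
3. Let $S_i$ be the set of nonartificial indices in $B_i$.

There are three outcomes. The new equation may be dropped, or it may replace a retained equation, or it may replace an artificial column. Only in the last case is the rank declared to have increased.

THEOREM 3.2. *For every fixed $A$ and $\tau>0$, Algorithm T in exact arithmetic satisfies (1.2) and removes at most one retained equation per step. For every $i$, the set $S_i$ has the distribution (2.4) and satisfies (2.5)–(2.7). A step takes $O(n^2(n+i)^2)$ operations. The expected total number of calls of Algorithm E is at most $\ln\det(I+AA^T/\tau^2)$.*

*Proof.* By (2.2), the index $i$ has probability $\ell_i$ under $\mu_i$. Conditionally on its absence the distribution is $\mu_{i-1}$. Conditionally on its presence the other indices have distribution $\nu$. Theorem 3.1 and induction show that $B_i$ has distribution $\mu_i$.

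Each of the fewer than $n+i$ states requires two orthogonal factorizations, of cost $O(n^2(n+i))$. Finally,

$$\ell_i\leqslant\ln(1+\rho_0)=\ln\det(W_iW_i^T)-\ln\det(W_{i-1}W_{i-1}^T),$$

and the sum telescopes. ∎

For long systems the storage can be limited, in exact arithmetic, by a determinant argument like that of [9]. Forget a column at once if $\rho_0\leqslant1$, and apply Algorithm T to the others. Each stored column at least doubles $\det(WW^T)$, so at most $L=\log_2\det(I+AA^T/\tau^2)$ are stored. The distribution (2.4) now refers to the stored columns only. Nevertheless, by (2.3), every column seen so far is of the form $A_Sc+\tau e$ with $\mathbb E(\|c\|^2+\|e\|^2)\leqslant L+1$.

We note two further consequences of Theorem 3.1, both in exact arithmetic. The distribution (2.1) depends only on the row space $\mathcal H$ of $W$, and is called the determinantal distribution of $\mathcal H$.

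COROLLARY 3.1. *If $\mathcal H'\subset\mathcal H\subseteq\mathbb R^N$, a sample of the determinantal distribution of $\mathcal H$ can be reduced to a subset which is a sample of that of $\mathcal H'$, in a number of operations polynomial in $N$.*

*Proof.* If the codimension is one, then $\mathcal H'=\{W^Ty:a^Ty=0\}$ for some $a\ne0$, and its distribution is $\nu$. In general use a chain of subspaces. ∎

COROLLARY 3.2. *For each $k$ there is a randomized successive test, with polynomial cost and at most one exchange per step, such that $|S_i|\leqslant k$ and, for every fixed $A$ and every $i$,*

$$\mathbb E\,\|P(A_{S_i})A_i\|_F^2\leqslant(k+1)\sum_{j>k}\sigma_j(A_i)^2.$$

*Proof.* By [6] the inequality holds if $S_i$ has size $\min(k,\operatorname{rank}A_i)$ and probability proportional to $\det(A_S^TA_S)$. When this size increases, $S_{i-1}$ spans the range of $A_{i-1}$. Adding $i$ then multiplies all the determinants by the same number, and gives the right distribution.

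At the other steps we admit $i$ with its probability under the new distribution and use Algorithm E. These distributions are strongly Rayleigh [15, 17]. This implies that any two indices are nonpositively correlated after any conditioning on other indices, which for the pair $f,i$ is (3.1). The total weight of the sets of a given size which agree with $(C,D)$ is $\det(A_C^TA_C)$ times the modulus of a coefficient of the characteristic polynomial of $A_F^TP(A_C)A_F$. Hence all the probabilities are computable in polynomial time. ∎

The factor $k+1$ cannot be lowered even when the whole matrix is known in advance [6].

## 4. BASIC RESULTS FOR THE ERROR ANALYSIS

The weights (3.3) can be very sensitive, because $d_f$ can be arbitrarily small. We will show that the distribution of the output is nevertheless controlled by the *absolute* errors in $\pi_f$ and $d_f$. Let us first bound the effect of a perturbation of the data on these quantities.

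LEMMA 4.1. *Let $s$ be admissible, let $B$ agree with $s$, and let $W_B$ be nonsingular. Let $[W,a]$ be perturbed by a matrix of norm at most $\eta$. Put $Y=W_B^{-1}W$, $y=W_B^{-1}a$, $\beta=\eta\|W_B^{-1}\|$, and*

$$\Delta(s,B)=8\beta\|Y\|+\frac{2\beta(1+\|y\|)}{\rho(s)^{1/2}}. \tag{4.1}$$

*If $\Delta(s,B)<1$, then the quantities (3.5) are defined for the perturbed data, and each changes by at most $\Delta(s,B)$.*

*Proof.* Since $\|Y\|\geqslant1$, we have $\beta<\frac12$. Thus the perturbed $W_B$ is nonsingular, and

$$\|\delta Y\|\leqslant2\beta(1+\|Y\|)\leqslant4\beta\|Y\|,\qquad\|\delta y\|\leqslant2\beta(1+\|y\|).$$

The rows of $W_B^{-1}$ with indices in $B\setminus C$ form a basis of the null space of $W_C^T$. The projector $\Pi=W'^+W'$ and the vector $z$ are unchanged when $[W',a']$ is multiplied on the left by a nonsingular matrix. We may therefore replace $W'$ by the submatrix $Y'$ of $Y$ with rows in $B\setminus C$ and columns in $F$, and $a'$ by the corresponding part $y'$ of $y$. The same holds for the perturbed data, which we mark by a tilde.

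Both $Y'$ and $\tilde Y'$ contain an identity block of full order, so their pseudoinverses have norm at most one. Since the ranks are equal,

$$\|\tilde\Pi-\Pi\|=\|(I-\tilde\Pi)\Pi\|\leqslant\|\delta Y\|,$$

which bounds the change in $\pi_f$. Furthermore

$$\tilde z-z=\tilde Y'^+(\delta y'-\delta Y'z)+(\tilde\Pi-\Pi)z,$$

and so $\|\tilde z-z\|\leqslant\|\delta y\|+2\|\delta Y\|\,\|z\|\leqslant\Delta\|z\|$. The change in $d_f$ is at most the sine of the angle between $z$ and $\tilde z$, and hence at most $\Delta$. ∎

Now let Algorithm E be executed with approximations $\bar\pi_f,\bar d_f\in[0,1]$ which depend on the state but *not otherwise on $B$*. The weights are

$$\bar h_f=\mathrm{fl}\left\{\max(\bar\pi_f-\bar d_f,0)(1-\bar\pi_f)/\bar d_f\right\},$$

and the last choice is made proportionally to $\bar d_f$. We assume $\mathrm{eps}\leqslant0.01$ and exclude overflow and underflow. We also assume that the draws are made with exactly the weights $\bar h_f$, $\bar h_f+1$, and $\bar d_f$; these are rational, so random bits suffice.

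For admissible $s$, let $\delta(s)\in[\mathrm{eps},1]$ bound all the errors $|\bar\pi_f-\pi_f|$ and $|\bar d_f-d_f|$. If the computation breaks down, the algorithm returns a failure and we take $\delta(s)=1$. The total variation distance is denoted by dist.

THEOREM 4.1. *Let $B$ have distribution $\mu$, and let $\bar\nu$ be the distribution of the computed output. There are nonnegative functions $Q_0,\dots,Q_{N-1}$ on the admissible states such that*

$$\operatorname{dist}(\bar\nu,\nu)\leqslant9N\sum_{t=0}^{N-1}\sum_sQ_t(s)\delta(s) \tag{4.2}$$

*and, for every $t$ and $B$,*

$$\sum_sQ_t(s)\mu_s(B)\leqslant\mu(B),\qquad\sum_sQ_t(s)\frac{\mu(s)}{\nu(s)}\leqslant1. \tag{4.3}$$

*Proof.* Consider a random step from an admissible $s$, with $B$ distributed as $\mu_s$. The sum $\bar H\geqslant1$ of the computed weights is still independent of $B$. Therefore $B$ still has exactly the distribution $\mu_{s'}$ given the next state $s'$.

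Let $\phi(s,s')$ be the actual transition probabilities. With $\lambda_f=(\bar h_f+1-\pi_f)/\bar H$, define a second set of transition probabilities by

$$\psi(s,s+f)=\lambda_f\pi'_f,\qquad\psi(s,s-f)=\lambda_f(1-\pi'_f).$$

Omitting terms with zero coefficient, we have

$$\sum_{s'}\phi(s,s')\mu_{s'}=\mu_s,\quad\sum_{s'}\psi(s,s')\nu_{s'}=\nu_s,\quad\sum_{s'}\psi(s,s')\frac{\mu(s')}{\nu(s')}\leqslant\frac{\mu(s)}{\nu(s)}. \tag{4.4}$$

In place of (3.4) we obtain

$$\phi(s,s\pm f)-\psi(s,s\pm f)=\pm e_f/\bar H,\qquad e_f=\bar h_fd_f-\pi'_f(1-\pi_f).$$

The product $\bar h_f\bar d_f$ differs from $\pi'_f(1-\pi_f)$ by at most $3\delta(s)+5\,\mathrm{eps}$. Hence $|e_f|\leqslant(\bar h_f+8)\delta(s)$, and

$$\operatorname{dist}\big(\phi(s,\cdot),\psi(s,\cdot)\big)=\sum_f|e_f|/\bar H\leqslant9N\delta(s).$$

If an index with $\bar d_f=0$ is taken, we put $\lambda_f=1$. Then (4.4) holds, and the distance is $d_f\leqslant\delta(s)$. The last choice has an error of at most $\sum_f|\bar d_f-d_f|\leqslant N\delta(s)$.

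Let $\chi=\min(\phi,\psi)$, with $\chi(s,\cdot)=0$ if the algorithm stops or fails at $s$. If $\chi(s,s')>0$, then $s'$ is admissible. Let $\mathcal E(s)$ be the distance from $\nu_s$ of the output distribution when the algorithm starts at $s$. The second identity of (4.4) and the preceding estimates give

$$\mathcal E(s)\leqslant9N\delta(s)+\sum_{s'}\chi(s,s')\,\mathcal E(s').$$

Let $Q_0$ be the unit mass at the initial state, and let $Q_{t+1}(s')=\sum_sQ_t(s)\chi(s,s')$. Iteration gives (4.2). The first and third relations of (4.4) give (4.3) by induction on $t$. ∎

## 5. ROUNDOFF ERROR ANALYSIS

In each state the quantities (3.5) are computed afresh from $W$ and $a$, with the columns in their natural order. Thus they depend only on the state. A Householder factorization of $W_C$ gives $W'$ and $a'$. A second one, $W'^T=QR$, gives the $\pi_f$ as the squared row lengths of $Q$, and gives $z=QR^{-T}a'$. Similarly, $\ell_i$ is obtained from a factorization of $W_i^T$. Computed probabilities are truncated to $[0,1]$, and after a failure we put $B_i=B_{i-1}$.

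We use the standard results on Householder transformations and substitution [18, Chapters 8 and 19]. The computed triangular factors and transformed columns are exact for slightly perturbed data, and the computed orthogonal factor is close to the corresponding exact one. The error of the substitution is a small perturbation of $R$. As in formula (5.6) of [1], it can be transferred to the data without changing $Q$.

It follows that there is a polynomial $c=c(n,m)\geqslant1$ of low degree with the following property, provided $c\,\mathrm{eps}\leqslant0.01$. The computed $\bar\pi_f$ and $\bar d_f$ are within $c\,\mathrm{eps}$ of the exact values for data perturbed by at most

$$\eta=c\,\mathrm{eps}\,\|W_m\|,\qquad\|W_m\|^2=\|A\|^2+\tau^2,$$

whenever those values are defined, and a breakdown occurs only when they are not. The perturbation may vary with the state. The same property holds for $\bar\ell_i$.

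THEOREM 5.1. *For every fixed $A$, every $\tau>0$, and every $i$, the distribution of the computed $B_i$ is at distance at most*

$$\zeta=100\,m(n+m)^2\left(\frac{nm\,\eta}{\tau}\right)^{2/3} \tag{5.1}$$

*from $\mu_i$.*

*Proof.* Put $\theta=nm\eta/\tau$. We may assume $\zeta<1$, so that $c\,\mathrm{eps}\leqslant\eta/\tau\leqslant\theta<0.01$. The computed sets form a Markov chain, and a transition does not increase the total variation distance. It is therefore enough to show that step $i$, applied to a set with distribution $\mu=\mu_{i-1}$, makes an error of at most $\zeta/m$.

This error is at most $|\bar\ell_i-\ell_i|+\ell_i\operatorname{dist}(\bar\nu,\nu)$, where the second term is absent if $a_i=0$. Since $\|W_i^+\|\leqslant1/\tau$, the projector estimate used in Lemma 4.1 gives

$$|\bar\ell_i-\ell_i|\leqslant c\,\mathrm{eps}+\eta/\tau\leqslant2\theta.$$

In Theorem 4.1 we can take $\delta(s)=\min\{1,\ c\,\mathrm{eps}+\min_B\Delta(s,B)\}$. We have $c\,\mathrm{eps}\leqslant\beta\|Y\|$ and $\min(1,x)\leqslant x^{2/3}$. Thus, for every $B$ with $\mu_s(B)>0$,

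$$\delta(s)\leqslant9\beta\|Y\|+\left[\frac{4\beta^2(1+\|y\|)^2}{\rho(s)}\right]^{1/3}. \tag{5.2}$$

Fix $t$, and let $\langle\cdot\rangle$ denote summation over the pairs $(s,B)$ with weights $Q_t(s)\mu_s(B)$. Here $N-n+1=i\leqslant m$. From (4.3), (2.3), and Lemma 3.1 we obtain

$$\langle\beta^2\rangle\leqslant\frac{nm\eta^2}{\tau^2},\quad\langle\|Y\|^2\rangle\leqslant nm,\quad\langle(1+\|y\|)^2\rangle\leqslant2+2m\rho_0,\quad\left\langle\frac1{\rho(s)}\right\rangle\leqslant\frac1{\rho_0}.$$

Apply the Cauchy-Schwarz inequality to the first term of (5.2), and Hölder's inequality with three equal exponents to the second. Since $\ell_i\leqslant\ell_i^{1/3}$ and $\ell_i(2+2m\rho_0)/\rho_0\leqslant2m$, we find

$$\ell_i\sum_sQ_t(s)\delta(s)\leqslant9\theta+\left(\frac{8nm^2\eta^2}{\tau^2}\right)^{1/3}\leqslant11\,\theta^{2/3}.$$

By (4.2) the error of the step is at most $(99N^2+2)\theta^{2/3}$. Since $N<n+m$, this is at most $\zeta/m$. ∎

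Neither the rank nor the condition number of any $A_i$ appears in (5.1). For a given $\zeta$, the required tolerance is proportional to the first power of eps. Lemma 2.1, Markov's inequality, and Theorem 5.1 now give the following result.

THEOREM 5.2. *Let $A$ be fixed, let $0<\alpha<1$, and let $S=S_i$ be the computed set. With probability at least $1-3\alpha-\zeta$, the matrix $A_S$ has full column rank and*

$$\|A_S^+\|\leqslant\frac1\tau\left(\frac i\alpha\right)^{1/2},\qquad\|G\|\leqslant\tau\left(\frac{k_i}\alpha\right)^{1/2},\qquad\gamma^2\leqslant1+\frac{k_i(i-k_i)}\alpha. \tag{5.3}$$

*Moreover (2.6) holds with $\zeta$ added to its right-hand side.*

The bounds (5.3) hold for all $i$ together with probability at least $1-m(3\alpha+\zeta)$.

Let us examine the consequences for (1.1). Let $\hat x$ be the projection of $p$ onto the manifold $A_S^Tx=b_S$, and write $\operatorname{res}(x)=A_i^Tx-b^{(i)}$.

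THEOREM 5.3. *Let $A_S$ have full column rank.*

(a) *For all vectors $\bar x$ and $x$,*

$$\|\operatorname{res}(\bar x)\|\leqslant(1+\gamma)\|\operatorname{res}(x)\|+\|G\|\,\|\bar x-x\|+\gamma\|A_S^T\bar x-b_S\|. \tag{5.4}$$

(b) *Let $A_*^Tx=b_*$ be a consistent system of rank $r\geqslant1$, and let $x^*$ be the projection of $p$ onto its solutions. Suppose that*

$$\|A_i-A_*\|\leqslant\epsilon\|A_*\|,\qquad\|b^{(i)}-b_*\|\leqslant\epsilon\|b_*\|,\qquad|S|=r,\qquad\epsilon\gamma K(A_*)\leqslant\tfrac14.$$

*Then $K(A_S)\leqslant2\gamma K(A_*)$, and*

$$\|\hat x-x^*\|\leqslant3\epsilon\gamma K(A_*)\left(\|x^*\|+\|x^*-p\|\right). \tag{5.5}$$

*Proof.* We have $A_i=A_SZ+G$ with $Z=A_S^+A_i$ and $\|Z\|\leqslant\gamma$. Hence

$$\operatorname{res}(\bar x)-\operatorname{res}(x)=G^T(\bar x-x)+Z^T\left[(A_S^T\bar x-b_S)-(A_S^Tx-b_S)\right],$$

and (5.4) follows.

For (b) put $\sigma=\sigma_r(A_*)$. By (2.7), $\sigma_r(A_S)\geqslant3\sigma/(4\gamma)$, which gives the bound on $K(A_S)$. It also gives $\sigma_r((A_*)_S)\geqslant\sigma/(2\gamma)$. Thus $(A_*)_S$ spans the range of $A_*$, and $p-x^*=(A_*)_S\lambda$ with $\|\lambda\|\leqslant2\gamma\|p-x^*\|/\sigma$. Now

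$$\hat x-x^*=A_S^{+T}(b_S-A_S^Tx^*)+P(A_S)\left[(A_*)_S-A_S\right]\lambda,$$

and $\|b_S-A_S^Tx^*\|\leqslant2\epsilon\|A_*\|\,\|x^*\|$. This proves (5.5). ∎

Part (a) is the consistency test. Let $\bar x$ be a computed solution of the retained subsystem. If its full residual is small, the first $i$ equations are nearly consistent. If it is large, (5.4) gives a lower bound for the residual of every point within a corresponding distance of $\bar x$. No gap in the singular values is needed.

Part (b) concerns a redundant system whose data have been rounded. If $\tau$ lies well between $\sigma_{r+1}(A_i)$ and $\sigma_r(A_i)$ and $\zeta$ is small, then $|S|=r$ with high probability. The methods of [1] can then be applied to the retained subsystem, and their error bounds hold with a condition number of at most $2\gamma K(A_*)$. The conditioning of the earlier matrices $A_1,\dots,A_{i-1}$ plays no part.

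## 6. DETERMINISTIC TESTS, PIVOTING, AND SCALING

In this section the arithmetic is exact and all columns have unit length, so that the scaling proposed in [1] has already been made. We consider tests for which $A_{S_i}$ is a basis of the range of $A_i$. This is what is required when the nonzero singular values are far above the tolerance.

Suppose first that no exchanges are allowed. Take the columns

$$e_1,\ u_2,\ e_2,\ u_3,\ e_3,\ \dots,\ u_n,\ e_n,\qquad u_j=(2e_{j-1}+e_j)/\sqrt5.$$

The squares of the nonzero singular values of every $A_i$ lie in $[1-2/\sqrt5,\ 14/5]$, so that $K(A_i)\leqslant6$. Any test, randomized or not, must retain $e_1,u_2,\dots,u_n$. The vector $y=(1,-2,4,\dots)^T$ satisfies $A_S^Ty=e_1$, and therefore $K(A_S)\geqslant2^{n-1}$.

To treat exchanges we need a lemma. Random triangular matrices are known to be exponentially ill conditioned [19]. We need a weaker estimate which holds for all orders of the rows at once. Put

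$$g(r)=2^{\,r/(20\log_2r)}.$$

LEMMA 6.1. *For all sufficiently large $r$ there is an $r\times r$ matrix $(\xi_{jl})$, without zero elements, with the following property. For every permutation $j_1,\dots,j_r$, let $L$ be the lower triangular matrix with $L_{tl}=\xi_{j_tl}$ for $l\leqslant t$. Then some row $y_t$ of $L^{-1}$ satisfies $|L_{tt}|\,\|y_t\|\geqslant3g(r)$.*

*Proof.* Take independent standard normal elements, and put $k=\lceil2\log_2r\rceil$ and $d=2k$. Fix a permutation. Let $v_t\in\mathbb R^d$ consist of the first $d$ elements of $y_t$, and let $\Gamma_t=\sum_{l\leqslant t}v_lv_l^T$. Then $\det\Gamma_d=\prod_{t\leqslant d}L_{tt}^{-2}$. For $t>d$,

$$L_{tt}v_t=-\sum_{l<t}L_{tl}v_l.$$

Given the first $t-1$ rows of $L$, the right-hand side is normal with covariance $\Gamma_{t-1}$ and is independent of $L_{tt}$. Hence

$$\vartheta_t=\frac{\det\Gamma_{t-1}}{\det\Gamma_t}=\frac1{1+v_t^T\Gamma_{t-1}^{-1}v_t}$$

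has, conditionally on those rows, the beta distribution with parameters $\frac12$ and $\frac d2$. Its moment of order $k$ is

$$\prod_{l=0}^{k-1}\frac{1+2l}{1+d+2l}\leqslant2^{-k}.$$

Markov's inequality gives

$$\Pr\Big(\prod_{t>d}\vartheta_t\geqslant2^{-(r-d)/2}\Big)\leqslant2^{-k(r-d)/2}\leqslant r^{d-r}.$$

Since $r!\,r^{d-r}\to0$, with probability tending to one this event occurs for no permutation. With probability tending to one we also have $r^{-3}\leqslant|\xi_{jl}|\leqslant r$ for all $j,l$.

For such a matrix and any permutation,

$$\sum_t\|y_t\|^2\geqslant\operatorname{tr}\Gamma_r\geqslant(\det\Gamma_r)^{1/d}\geqslant r^{-2}\,2^{(r-d)/(2d)}.$$

Therefore some $t$ satisfies

$$|L_{tt}|\,\|y_t\|\geqslant r^{-9/2}\,2^{(r-d)/(4d)}=2^{(1+o(1))r/(16\log_2r)},$$

which exceeds $3g(r)$ for large $r$. ∎

THEOREM 6.1. *Let $r$ be sufficiently large, and let $1\leqslant\Lambda\leqslant g(r)$. For every deterministic successive test there is a $2r\times3r$ matrix $A$ with unit columns, and with $K(A_i)\leqslant5\Lambda$ for all $i$, such that at some step either $A_{S_i}$ is not a basis of the range of $A_i$, or*

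$$K(A_{S_i})\geqslant\Lambda\,K(A_i). \tag{6.1}$$

*Proof.* Assume that the test always keeps a basis. Let $e_1,\dots,e_r,e'_1,\dots,e'_r$ be orthonormal, and put $\epsilon=1/(2\Lambda)$. The first $2r$ columns are the pairs

$$e'_j,\qquad u_j=(1-\epsilon^2)^{1/2}e'_j+\epsilon e_j,\qquad j=1,\dots,r.$$

They are all retained. The remaining columns $q_1,\dots,q_r$ will be an orthonormal basis of the span of the $e_j$. Whatever this basis is, the squares of the nonzero singular values of each $A_i$ lie in $[\epsilon^2/2,3]$, and those of $A$ lie in $[1,3]$. Thus $K(A_i)\leqslant\sqrt6/\epsilon\leqslant5\Lambda$ and $K(A)\leqslant\sqrt3$.

Suppose that $q_1,\dots,q_{l-1}$ are retained and that the pairs $j_1,\dots,j_{l-1}$ have each lost one member. With the matrix of Lemma 6.1 put

$$w_l=\sum_{j\notin\{j_1,\dots,j_{l-1}\}}\xi_{jl}e_j.$$

By their triangular structure $w_1,\dots,w_l$ are independent. We obtain $q_l$ by orthonormalizing $w_l$ against $q_1,\dots,q_{l-1}$. On receiving $q_l$ the test must drop exactly one column.

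Suppose that it drops one of the vectors $q_1,\dots,q_l$, say $q$. We then complete the orthonormal basis arbitrarily. At the last step $\|A_S^Tq\|\leqslant\epsilon$, so that $K(A_S)\geqslant2\Lambda$ and (6.1) holds.

Otherwise it drops a member of an intact pair $j_l$, because the survivor of a broken pair $j$ is the only retained column with a component along $e'_j$. If this happens for all $l$, we obtain a permutation $j_1,\dots,j_r$. The coordinates of $w_1,\dots,w_r$ in the basis $e_{j_1},\dots,e_{j_r}$ form the matrix $L$ of the lemma.

Take the row $y_t$ given by the lemma, and put $y=\sum_{l\leqslant t}(y_t)_l\,e_{j_l}$. This vector is orthogonal to $q_1,\dots,q_{t-1}$. Add multiples of $e'_{j_1},\dots,e'_{j_{t-1}}$ to make it orthogonal to the survivors of these pairs; this does not decrease its length. At step $i=2r+t-1$, the only nonzero element of $A_S^Ty$ is $u_{j_t}^Ty=\epsilon/L_{tt}$. Hence

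$$K(A_S)\geqslant|L_{tt}|\,\|y_t\|/\epsilon\geqslant3\Lambda/\epsilon\geqslant\Lambda K(A_i).\qquad∎$$

The theorem places no limit on the work or storage of the test. Its proof applies equally to a randomized test if each column may be chosen after seeing the previous decisions. Thus the assumption that $A$ is fixed in advance cannot be removed from Theorem 3.2.

## 7. CONCLUSIONS

The difficulties described in Section 6 of [1] cannot be removed by scaling together with any deterministic pivoting which satisfies (1.2). Without exchanges the condition number of the retained system can grow by an exponential factor. With deterministic exchanges it can grow by a nearly exponential one.

For a system fixed in advance, one random exchange per equation is sufficient. At each step the retained subsystem has the same distribution as if it had been sampled afresh from all the equations seen. Rounding errors change this distribution by at most (5.1).

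Two limitations should be stated. Algorithm E consults dropped columns, and costs considerably more than an update of an orthogonal factorization. Also, the polynomial factors in (5.1) are too large to give a useful guarantee for large systems in ordinary precision. We have not tried to minimize either, and we report no numerical experiments.
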